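# THE COST OF LOCAL STEPS IN SIMULATED ANNEALING WITH A STATE-DEPENDENT TEMPERATURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locatelli (1996) proved convergence of simulated annealing with local steps and a temperature tied to the excess of the current value over the optimum, or over the best value observed. We ask how the time needed to reach a fixed accuracy grows as the steps become short. The feasible set is a convex body, candidates are uniform in a ball of radius $1/N$, and $\Delta F$ is the largest increase of the objective in one step. When the optimum value is known, the expected time is at most $CN^2\exp(CN\Delta F^2)$, and the order of the exponent cannot be improved. The time is therefore $O(N^2)$ for objectives with Hölder exponent at least $1/2$, while for every smaller exponent it can be stretched exponential in $N$. The cause is a ratchet effect produced by the temperature rule itself. When the optimum value is unknown and the low temperature is held fixed, the worst-case exponent is $N\Delta F$, except at the one temperature which makes the rule continuous.

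SIMULATED ANNEALING; CONTINUOUS GLOBAL OPTIMIZATION; HITTING TIME; NON-REVERSIBLE MARKOV CHAIN

AMS SUBJECT CLASSIFICATION: PRIMARY 60J05; SECONDARY 90C26

## 1. Introduction

The subject of this paper is the number of iterations that simulated annealing (SA) needs when its steps are local and its temperature depends on the current function value. Section 2 describes the algorithm and poses the question. Sections 3 and 4 answer it for a known and for an unknown optimum value, and the appendix proves the upper estimate used in both.

For finite state spaces the admissible cooling schedules were characterized by Hajek [11]. For continuous problems Bélisle [1] obtained convergence with candidates drawn from the whole feasible set. Locatelli [13] allowed them to be drawn from a ball around the current point. He used a temperature related to the one tested numerically in [3], which stays high as long as the current value is poor. Related algorithms are studied in [14], and [15] bounds the expected time to reach a given accuracy when the optimum value is known.

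The estimate in [13] is exponential in the inverse radius $N$ of the ball, and we know of no sharper estimate of this dependence for his schedules. By contrast, Diaconis, Lebeau and Michel [8] showed that the Metropolis chain with a bounded measurable energy mixes in $O(N^2)$ steps, however rough the energy is. Rough energies are of independent interest in SA (see Sorkin [16]). State-dependent temperatures have also been analysed for diffusions [9], [10] and for Metropolis chains on a transformed landscape [5], [6]. These models are reversible once their parameters are frozen. Locatelli's chain is not, and we shall see that this changes the order of the running time.

In physics it is well known that a non-uniform temperature can drive a current through a periodic potential (see [4], [12]). In those diffusion models the current vanishes if the temperature is a function of the potential. The current found here comes instead from the finite length of the steps. Our upper estimate uses level sets, in the manner of Talenti [17] and of Benjamini and Kozma [2], with an additional term for the failure of reversibility.

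## 2. The main concepts

We wish to minimize a continuous function $f$ over a set $X\subset\mathbb R^d$. We write $f^*$ for the minimum, $\mu$ for Lebesgue measure and $S(x,R)$ for the closed ball with centre $x$ and radius $R$. Iteration $k$ is as follows.

1. Draw a candidate $y_{k+1}$ uniformly from $S(x_k,R)$.
2. If $y_{k+1}\in X$, set $x_{k+1}=y_{k+1}$ with probability $\exp(-[f(y_{k+1})-f(x_k)]_+/c_k)$. In all other cases set $x_{k+1}=x_k$.

Fix $\bar\varepsilon>0$ and a weight $M>0$. The two schedules of [13], where $M=1$ and other weights are suggested, are

$$c_k=\begin{cases}M(f(x_k)-f^*)&\text{if } f(x_k)-f^*>\bar\varepsilon,\\ 0&\text{otherwise,}\end{cases}\tag{1}$$

and, with $f_k^*=\min_{i\le k}f(x_i)$ and a non-increasing positive sequence $\{t_k\}$,

$$c_k=\begin{cases}M(f(x_k)-f_k^*)&\text{if } f(x_k)-f_k^*>\bar\varepsilon,\\ t_k&\text{otherwise.}\end{cases}\tag{2}$$

At zero temperature only non-increasing moves are accepted. We make two assumptions.

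1. $X$ is compact and convex, with non-empty interior and diameter 1, and $0<R\le1$.
2. We have $f-f^*\le H$, and the set $B=\{x\in X:f(x)\le f^*+\bar\varepsilon\}$ satisfies $\mu(B)\ge\beta\mu(X)$, where $0<\beta\le1/2$.

Under Assumption 1, every continuous $f$ satisfies Assumption 2 for some $H$ and $\beta$. We set

$$N=1/R,\qquad \Delta F=\max\{f(y)-f(x):x,y\in X,\ |x-y|\le R\},$$

$$\tau=\min\{k:x_k\in B\},\qquad \mathcal T=\sup_{x\in X}E[\tau\mid x_0=x].$$

The accuracy $\bar\varepsilon$ stays fixed as $R$ varies. Unless stated otherwise, positive constants $c,C$ may depend on $X,M,\bar\varepsilon,H,\beta$, but not on $R$ or $\Delta F$.

One may also draw the candidate from $S(x_k,R)\cap X$, as in [13]. This deletes the iterations with infeasible candidates, so our upper bounds remain valid. So do the lower bounds, which are proved away from the boundary.

For schedule (1) with $M=1$, formula (8) of [13] gives $\mathcal T\le\exp(CN+CN\Delta F/\bar\varepsilon)$. Our question is whether this exponential cost is real, or whether the order $N^2$ of the Metropolis chain persists.

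A small example shows the difficulty. Take $M=1$, $\bar\varepsilon<1$, and three nearby points at heights 1, 2, 3 above $f^*$. The acceptance probabilities along $1\to2\to3\to1$ have product $e^{-3/2}$, while along the reverse cycle the product is $e^{-2}$. The algorithm thus prefers to circulate in the direction in which the climb is gentle.

To measure this preference, suppose that the temperature at level $u$ is $T(u)$. Let $a(u,u')=\exp(-[u'-u]_+/T(u))$, and let $w(u)=\exp(-\int^u dz/T(z))$, with any fixed lower limit of integration. For $u<u'$ we have

$$\begin{gathered}w(u)a(u,u')-w(u')a(u',u)=w(u')\big(e^{-D(u,u')}-1\big),\\ D(u,u')=\int_u^{u'}\Big(\frac1{T(u)}-\frac1{T(z)}\Big)dz.\end{gathered}\tag{3}$$

The defect $D$ is of second order in $u'-u$ where $T$ is smooth, and of first order across a jump of $T$.

## 3. The case of a known optimum value

We begin with an upper estimate for algorithms which are nearly reversible. Its proof is in the appendix.

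**Lemma 1.** *Let $a_0>0$, and let $a:X\times X\to[a_0,1]$ and $w:X\to[a_0,1]$ be measurable, with*

$$|w(x)a(x,y)-w(y)a(y,x)|\le\Gamma\qquad(x,y\in X\setminus B,\ |x-y|\le R).\tag{4}$$

*Consider an algorithm which draws candidates as in Section 2, and whose acceptance probabilities may depend on the whole past. Suppose that, before a stopping time $\tau'\le\tau$, a feasible candidate $y$ is accepted with a probability which lies in $[a_0,1]$ and differs from $a(x_k,y)$ by at most $\eta$. Then*

$$E\tau'\le CN^2\exp(CN(\Gamma+\eta)),$$

*where $C$ depends only on $X$, $a_0$ and $\beta$.*

The lower estimates use a sawtooth. For a function $\phi$ of period 1 and $i=1,2$, put

$$\Lambda_1(z,z')=1_{\{z\le0\}}z'_+-1_{\{z'\le0\}}z_+,\qquad \Lambda_2(z,z')=(z'-z)|z'-z|,$$

$$\sigma_i(\xi)=\int_0^1\Lambda_i(\phi(s),\phi(s+\xi))\,ds.$$

Since $\Lambda_i$ is antisymmetric, $\sigma_i$ is odd. If $\phi(s)=\frac12-s$ on $[0,1)$, direct integration gives

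$$\sigma_1(\xi)=\tfrac12\xi(1-2\xi),\qquad\sigma_2(\xi)=\xi(1-\xi)(1-2\xi)\qquad(0\le\xi\le\tfrac12).$$

Let $Z$ be uniform in the unit ball of $\mathbb R^d$, with first coordinate $Z_1$. By these formulas and continuity in $\varrho$,

$$E[\xi\sigma_i(\xi)]\ge c\qquad\text{for }\xi=\varrho Z_1,\quad\tfrac14\le\varrho\le\tfrac12,\quad i=1,2.\tag{5}$$

Now alter $\phi$ within distance $\zeta$ of the integers, so that it is $C^\infty$, vanishes near the integers and still satisfies $|\phi|\le\frac12$. This changes $\sigma_i$ by at most $8\zeta$. We fix $\zeta\le1/8$ so small that (5) survives, and use this smooth $\phi$ from now on.

The next lemma shows that a shell covered with such teeth is hard to cross, although the teeth are low and the shell has no overall slope.

**Lemma 2.** *Fix $r>0$ and $u_0>\bar\varepsilon$. There are constants $c,C,\delta_0>0$, depending only on $d,M,\bar\varepsilon,r,u_0$, with the following property. Let $2R\le\ell\le4R$, $0<\delta\le\delta_0$, $\delta^2\ge CR$, $r\le r^-<r^+$ and $S(0,r^+)\subset X$. Suppose that*

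$$f(x)-f^*=u_0+\delta\phi(|x|/\ell)\qquad(r^-\le|x|\le r^+).$$

*If $|x_0|\le r^-$, then under schedule (1), for all $n\ge1$,*

$$P\Big[\max_{k\le n}|x_k|\ge r^+\Big]\le Cn\exp\big(-cN\delta^2(r^+-r^-)\big).$$

*Proof.* We first study a chain on the line. From $s$ it proposes $s+\xi$, where $\xi=(R/\ell)Z_1$ has density $q$. It accepts with the probability $a(s,s+\xi)$ which (1) assigns to the levels $u_0+\delta\phi(s)$ and $u_0+\delta\phi(s+\xi)$. Let $Q$ be its kernel on $\mathbb R/\mathbb Z$.

We have $a=1-O(\delta)$, and $q$ is bounded below on $[-1/5,1/5]$. Hence $Q^3(s,\cdot)$ dominates a fixed multiple of Lebesgue measure. By Doeblin's condition, for each bounded periodic $b$ the equation

$$Q\chi-\chi=v-b,\qquad\chi(0)=0,\tag{6}$$

has a unique solution with $v$ constant and $\chi$ bounded and periodic, and $\|\chi\|_\infty\le C\|b\|_\infty$.

Take $b(s)=\int q(\xi)a(s,s+\xi)\xi\,d\xi$. Since $q$ is symmetric, $b=O(\delta)$, and so $\chi=O(\delta)$. With $\psi(s)=s+\chi(s)$, equation (6) reads

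$$\int q(\xi)a(s,s+\xi)[\psi(s+\xi)-\psi(s)]\,d\xi=v\qquad\text{for all }s.\tag{7}$$

We next compute $v$. Let $w(s)=1+O(\delta)$ be the weight in (3) at the level of $s$, normalized to equal 1 at level $u_0$. Put $J(s,s')=w(s)a(s,s')-w(s')a(s',s)$. With $T(u)=Mu$, formula (3) gives

$$J(s,s')=-\kappa\delta^2\Lambda_2(\phi(s),\phi(s'))+O(\delta^3),\qquad\kappa=\frac1{2Mu_0^2}.\tag{8}$$

Multiply (7) by $w(s)$ and integrate over a period. Then average the result with the expression obtained from the substitution $(s,\xi)\mapsto(s+\xi,-\xi)$. This gives

$$v\int_0^1w(s)\,ds=\frac12\int_0^1\!\!\int q(\xi)J(s,s+\xi)[\xi+\chi(s+\xi)-\chi(s)]\,d\xi\,ds.$$

By (8), $v=-\frac12\kappa\delta^2E[\xi\sigma_2(\xi)]+O(\delta^3)$. By (5), if $\delta_0$ is small, $v\le-2c_1\delta^2$ for a constant $c_1>0$.

We return to $\mathbb R^d$. Let $r^-+R<|x|\le r^+-R$, and take the first axis along $x$. The map

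$$z\mapsto\big((|x+Rz|-|x|)/R,\ z_2,\dots,z_d\big)$$

is injective on the unit ball, moves points by $O(R)$ and has Jacobian $1+O(R^2)$. Thus the law of $(|x+RZ|-|x|)/\ell$ is within $O(R)$ of that of $\xi$ in total variation.

The increments of $\psi(|x_k|/\ell)$ are bounded by 3 if $\delta_0$ is small. By (7), their mean at such a point $x$ is $v+O(R)$. This is at most $-c_1\delta^2$ when the constant in the hypothesis $\delta^2\ge CR$ is large enough. Put

$$\gamma=c_1\delta^2/9,\qquad V(x)=\exp(\gamma\psi(|x|/\ell)).$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $E[V(x_{k+1})\mid x_k=x]\le V(x)$ at these points. If instead $|x_k|\le r^-+R$, then $V(x_{k+1})\le Ce^{\gamma r^-/\ell}$.

Let $\tau^+$ be the first $k$ with $|x_k|>r^+-R$. The two estimates give

$$EV(x_{n\wedge\tau^+})\le C(n+1)e^{\gamma r^-/\ell}.$$

On $\{\tau^+\le n\}$ we have $V(x_{\tau^+})\ge ce^{\gamma r^+/\ell}$. Markov's inequality completes the proof. ∎

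We can now determine the worst-case cost.

**Theorem 1.** *Consider schedule (1).*

(i) *Under Assumptions 1 and 2,*

$$\mathcal T\le CN^2\exp(CN\Delta F^2).$$

(ii) *For $H=4\bar\varepsilon$ and a suitable $\beta$ there are $K,\Delta_0,c>0$ such that, whenever $KR\le\Delta\le\Delta_0$, some $C^\infty$ function with a unique global minimizer satisfies Assumption 2, has $\Delta F\le\Delta$, and gives*

$$E\tau\ge c\max\{N^2,\exp(cN\Delta^2)\}$$

*when $x_0$ is uniform in $X$.*

In this range, the logarithm of the worst-case expected time over functions with $\Delta F\le\Delta$ is therefore of exact order $\log N+N\Delta^2$.

*Proof.* (i) Outside $B$ use (3) with $u=f-f^*$, $T(u)=Mu$ and $w=(\bar\varepsilon/u)^{1/M}$. For $x\in B$ put $w(x)=a(x,\cdot)=1$. Both $a$ and $w$ are at least $a_0=\exp(-H/(M\bar\varepsilon))$. With $z=(u'-u)/u$,

$$0\le D(u,u')=\frac{z-\log(1+z)}M\le\frac{\Delta F^2}{2M\bar\varepsilon^2}.$$

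Lemma 1 applies with this bound as $\Gamma$ and with $\eta=0$.

(ii) Choose the origin and $r>0$ so that $S(0,3r)\subset X$. Fix a smooth function $f_0$ with values in $[0,3\bar\varepsilon]$, vanishing at exactly one point of $X$, such that

$$f_0=2\bar\varepsilon\text{ on }S(0,r/2),\qquad f_0\ge2\bar\varepsilon\text{ on }S(0,2r),\qquad f_0=3\bar\varepsilon\text{ for }r\le|x|\le2r.$$

When $r^-<r^+$ are multiples of $\ell$, define the smooth function

$$g(x)=\delta\phi(|x|/\ell)\,1_{\{r^-\le|x|\le r^+\}}.\tag{9}$$

Take $\ell=2R$ and $\delta=\Delta/2$, and let $r^-,r^+$ be the smallest and largest multiples of $\ell$ in $[r,2r]$. Put $f=f_0+g$. For $\Delta_0$ small, $r^+-r^-\ge r/2$, and $f$ has the same minimizer and the same set $B$ as $f_0$. This set lies outside $S(0,2r)$. Moreover $\Delta F\le\delta+R\operatorname{Lip}(f_0)\le\Delta$ if $K\ge2\operatorname{Lip}(f_0)$.

With probability at least $c$ we have $|x_0|\le r/8$, and we condition on this event. Until the chain leaves $S(0,r/4)$ every candidate is accepted, and $|x_k|^2-kR^2$ is a supermartingale. Optional stopping gives $E\tau\ge cN^2$.

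This proves (ii) when $\delta^2<CR$, since $N\Delta^2$ is then bounded. Otherwise Lemma 2, with $u_0=3\bar\varepsilon$, gives $P[\tau\le n]\le Cn\exp(-cN\Delta^2)$. We conclude by taking the largest $n$ for which this bound is at most $1/2$. ∎

The function in (ii) depends on $R$. The same phenomenon occurs for a single function, and it is typical in the sense of Baire category. Let $\mathcal H_\alpha$ be the closure of the smooth functions in the Hölder norm of exponent $\alpha$, with $\mathcal H_0=C(X)$.

**Theorem 2.** *Consider schedule (1) and let $R\to0$. Constants may now depend on $f$.*

(i) *If $f$ is Hölder continuous with exponent $\alpha\in(0,1]$, then $\mathcal T=O(N^2)$ for $\alpha\ge1/2$, and $\log\mathcal T=O(N^{1-2\alpha})$ for $\alpha<1/2$.*

(ii) *For each $\alpha\in(0,1/2)$ there is an $\alpha$-Hölder function such that, with $x_0$ uniform in $X$ and for all small $R$,*

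$$\log E\tau\ge cN^{1-2\alpha}/\log^2N.$$

(iii) *Let $0\le\alpha<1/2$. In the open set $U=\{f\in\mathcal H_\alpha:\max f-f^*>\bar\varepsilon\}$, a residual set of functions satisfies*

$$\limsup_{R\to0}\frac{\log\log\mathcal T}{\log N}=1-2\alpha.$$

*Proof.* Part (i) follows from Theorem 1(i), since $\Delta F=O(R^\alpha)$.

(ii) For large $j$ let $g_j$ be the function (9) with $\ell=2^{-j}$ and $\delta=2^{-\alpha j}$. As its radii $r_j^-,r_j^+$ take the extreme multiples of $2^{-j}$ in $[2r-r/j,\ 2r-r/(j+1)]$. Then $r_j^+\le r_{j+1}^-$ and $r_j^+-r_j^-\ge c/j^2$.

The $g_j$ have disjoint supports and uniformly bounded $\alpha$-Hölder norms, so $f=f_0+\sum_jg_j$ is $\alpha$-Hölder. For small $R$ choose $j$ with $2R\le2^{-j}\le4R$. Since $\alpha<1/2$, we have $\delta^2\ge CR$. Lemma 2, applied to the $j$th shell, gives the result.

(iii) The upper bound follows from Theorem 1(i). For each integer $i>3/(1-2\alpha)$, let $U_i$ consist of the $f\in U$ for which there are $R<1/i$ and a closed ball $S\subset X\setminus B$ with the following property: the chain started at the centre of $S$ stays in $S$ for $\lceil\exp(N^{1-2\alpha-3/i})\rceil$ iterations with probability greater than $1/2$.

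For fixed $R$ and $S$ this probability is continuous in $f$ for the uniform norm, so $U_i$ is open. To see that $U_i$ is dense, take a smooth $f\in U$ and an interior point $z\notin B$. With a smooth cut-off, make $f$ equal to $f(z)$ on $S(z,2r)$, where $r$ is now small. This changes $f$ by $O(r^{1-\alpha})$ in norm and does not change $f^*$.

Next add the function (9), centred at $z$, with $\ell=2R$, $\delta=R^{\alpha+1/i}$, and radii as in Theorem 1. Its norm is $O(R^{1/i})$. Since $N\delta^2=N^{1-2\alpha-2/i}$, Lemma 2 shows that the resulting function lies in $U_i$ for small $R$. Every function in $\bigcap_iU_i$ satisfies the required lower bound. ∎

We can also decide how quickly the steps may become local during a single run. Under (1) the chain never leaves $B$, so $P[x_k\in B]\to1$ if and only if $\tau<\infty$ almost surely.

**Theorem 3.** *Run schedule (1) in stages, where stage $j$ has $n_j\ge2$ iterations with radius $2^{-j}$ and $x_0$ is uniform in $X$. Put $\nu=\limsup_j j^{-1}\log_2\log n_j$.*

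(i) *If $\alpha\ge1/2$ and $\limsup_j4^{-j}n_j=\infty$, then $\tau<\infty$ almost surely for every $\alpha$-Hölder function.*

(ii) *If $0<\alpha<1/2$, the same conclusion holds when $\nu>1-2\alpha$. When $\nu<1-2\alpha$, there is an $\alpha$-Hölder function for which $P[\tau=\infty]>0$.*

*Proof.* Let $\mathcal T_j$ be the value of $\mathcal T$ for $R=2^{-j}$. Markov's inequality gives $P[\tau=\infty]\le\inf_j\mathcal T_j/n_j$. The positive statements now follow from Theorem 2(i).

For the negative statement use the function of Theorem 2(ii). Suppose that $j$ is large and that stage $j$ starts in $S(0,r_{j-1}^-)$. By Lemma 2 the chain remains in $S(0,r_{j-1}^+)\subset S(0,r_j^-)$ throughout the stage, except with probability at most

$$Cn_j\exp\big(-c\,2^{(1-2\alpha)j}/j^2\big).$$

These bounds are summable when $\nu<1-2\alpha$. Choose $j_0$ so that their sum over $j\ge j_0$ is less than 1. With positive probability the chain stays in $S(0,r)$ during the finitely many iterations before stage $j_0$. Hence with positive probability it never leaves $S(0,2r)$. ∎

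Thus for $\alpha\ge1/2$ the radius at iteration $k$ may be of order $k^{-b}$ with $0<b<1/2$. For $\alpha<1/2$ no power of $k$ works for all functions. There the critical rate is $(\log k)^{-1/(1-2\alpha)}$, a logarithmic law for the radius similar to the familiar one for the temperature.

## 4. The general case

We now turn to schedule (2). Its temperature jumps from $t_k$ to $M\bar\varepsilon$ at the level $f_k^*+\bar\varepsilon$. Teeth placed across this level produce a stronger current.

**Lemma 3.** *Let $I$ be a compact subset of $(0,M\bar\varepsilon)$ or of $(M\bar\varepsilon,\infty]$. In the second case replace $\phi(s)$ by $\phi(-s)$. Suppose that $t_0\ge\dots\ge t_n$ belong to $I$, that $f\ge f(x_0)$ on $S(0,r^+)$, and that the hypothesis on $f$ in Lemma 2 is replaced by*

$$f(x)=f(x_0)+\bar\varepsilon+\delta\phi(|x|/\ell)\qquad(r^-\le|x|\le r^+).$$

*Then Lemma 2 holds for schedule (2), with $\delta^2$ replaced by $\delta$ in both hypothesis and conclusion. The constants also depend on $I$.*

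*Proof.* The record $f_k^*$ equals $f(x_0)$ until the chain leaves $S(0,r^+)$. We measure levels from this value, so that $T(u)=t_k$ for $u\le\bar\varepsilon$ and $T(u)=Mu$ for $u>\bar\varepsilon$. In place of (8), formula (3) gives

$$J(s,s')=-\kappa_k\delta\Lambda_1(\phi(s),\phi(s'))+O(\delta^2),\qquad\kappa_k=\frac1{t_k}-\frac1{M\bar\varepsilon}.$$

The numbers $\kappa_k$ have one sign and satisfy $c\le|\kappa_k|\le C$. Reflecting $\phi$ changes the sign of $\sigma_1$. The computation in Lemma 2 therefore gives $v_k\le-2c_1\delta$ for the solution $(v_k,\chi_k)$ of (6) at iteration $k$.

It remains to allow for the dependence on $k$. The difference $\chi_{k+1}-\chi_k$ solves (6) with kernel $Q_{k+1}$ and with $b$ replaced by

$$b_{k+1}-b_k+(Q_{k+1}-Q_k)\chi_k.$$

The acceptance probabilities are Lipschitz in $1/t_k$, so

$$\|\chi_{k+1}-\chi_k\|_\infty\le C_1(1/t_{k+1}-1/t_k).$$

Put $\gamma=c_1\delta/9$ and

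$$V_k(x)=\exp\big(\gamma[\,|x|/\ell+\chi_k(|x|/\ell)-C_1/t_k]\big).$$

Then $V_{k+1}\le V_k$, and $V_k(x)$ lies between two constant multiples of $e^{\gamma|x|/\ell}$. The last part of the proof of Lemma 2 now applies to $V_k(x_k)$. ∎

**Theorem 4.** *Consider schedule (2).*

(i) *If $t_k\ge t>0$ for all $k$, then $\mathcal T\le CN^2\exp(CN\Delta F)$, where $C$ also depends on $t$.*

(ii) *Suppose either that $t_k\equiv t\ne M\bar\varepsilon$, or that $t_k=\lambda N\Delta F/\log k$ as in [13], with $\lambda>0$ and $t_0=t_1=\infty$. Then Theorem 1(ii) holds with the conclusion*

$$E\tau\ge c\max\{N^2,\exp(cN\Delta)\},$$

*and with constants which also depend on $t$ or $\lambda$.*

*Proof.* (i) Every temperature is at least $t'=\min\{t,M\bar\varepsilon\}$. Apply Lemma 1 with $a=w=1$, $\Gamma=0$, $\eta=\Delta F/t'$ and $a_0=e^{-H/t'}$.

(ii) Use the function $f_0+g$ of Theorem 1(ii), with $\phi$ oriented as in Lemma 3. Condition on $|x_0|\le r/8$, so that $f(x_0)=2\bar\varepsilon$. The bound $cN^2$ follows as before. If $K$ is large then $\delta\ge CR$, and for constant $t$ Lemma 3 gives the exponential bound.

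For the second schedule, the steep side of a tooth has width $2\zeta\ell\le R$ and height $(1-2\zeta)\delta$. Hence $\Delta F\ge\Delta/4$. It follows that $t_k\in[2M\bar\varepsilon,\infty]$ as long as $\log k\le\lambda N\Delta/(8M\bar\varepsilon)$. Lemma 3 applies up to this time, which is enough. ∎

For $\Delta=R^\alpha$ the examples have uniformly bounded $\alpha$-Hölder norms. With a fixed $t\ne M\bar\varepsilon$, the worst case over a sufficiently large Hölder ball is thus $\exp(\Theta(N^{1-\alpha}))$ for every $0<\alpha<1$, whereas Lipschitz functions need $O(N^2)$ iterations.

Finally, we show that the loss can be avoided. For $t>0$ put

$$T_m(u)=\max\{t,M(u-m)\}.$$

Taking $c_k=T_{f_k^*}(f(x_k))$ removes the jump. When $t=M\bar\varepsilon$, this is exactly schedule (2) with $t_k\equiv t$. One can go further and integrate the inverse temperature along the climb, as in the landscape modification of [6], which is related to [5] and [10].

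**Theorem 5.** *Under Assumptions 1 and 2 the following bounds hold, with $C$ also depending on $t$.*

(i) *If $c_k=T_{f_k^*}(f(x_k))$, then $\mathcal T\le CN^3\exp(CN\Delta F^2)$.*

(ii) *If instead an ascent from $x_k$ to $y$ is accepted with probability*

$$\exp\Big(-\int_{f(x_k)}^{f(y)}\frac{du}{T_{f_k^*}(u)}\Big),$$

*then $\mathcal T\le CN^3$, whatever the modulus of continuity of $f$.*

*Proof.* Divide $[f^*,f^*+H]$ into at most $HN+1$ intervals of length at most $R$. The record moves through them monotonically. Consider the period during which it lies in one of them, with lower endpoint $m$.

Let $a$ be the acceptance probability obtained by replacing $f_k^*$ with $m$, and let

$$w(x)=\exp\Big(-\int_{f^*}^{f(x)}\frac{du}{T_m(u)}\Big).$$

This weight and all the acceptance probabilities lie in $[e^{-H/t},1]$.

The function $1/T_m(u)$ is Lipschitz in $m$ and in $u$, with constant $M/t^2$. The true acceptance probabilities therefore differ from $a$ by at most $\eta=MHR/t^2$. In case (i), formula (3) gives (4) with $\Gamma=M\Delta F^2/(2t^2)$. In case (ii), (4) holds with $\Gamma=0$.

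Apply Lemma 1 conditionally at the start of the period. The expected number of its iterations before $\tau$ is at most $CN^2e^{CN\Gamma}$. Summing over the intervals proves both statements. ∎

## 5. Conclusion

We have found the worst-case cost of local steps for the schedules of [13], on a convex feasible set and at a fixed accuracy. With a known optimum value the exponent is $N\Delta F^2$, and Hölder exponent $1/2$ separates quadratic from stretched exponential time. With an unknown optimum value and a fixed low temperature $t\ne M\bar\varepsilon$, the jump in the schedule raises the exponent to $N\Delta F$. In both cases the delay comes from evaluating the temperature at the starting point of each step, and an integrated acceptance rule removes it.

We have not tracked the dependence of the constants on the dimension or on the accuracy. For sequences $t_k\to0$ we have proved only the lower bound of Theorem 4(ii). It would also be interesting to determine the cost on random fractal landscapes such as those of [16], where teeth of opposite orientations compete.

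## Appendix. Proof of Lemma 1

Let $p(x,y)=1_{\{|x-y|\le R\}}/\mu(S(0,R))$, and let $\pi(dx,dy)=p(x,y)\,dx\,dy$ on $X\times X$. This measure is symmetric, and $\pi(A\times X)\le\mu(A)$. Complements are taken in $X$. Since $x+\rho(X-x)\subset S(x,\rho)\cap X$, we have

$$\mu(S(x,\rho)\cap X)\ge\rho^d\mu(X)\qquad(x\in X,\ 0<\rho\le1).\tag{10}$$

Put $m_*=\frac12R^d\mu(X)$. We start with an isoperimetric inequality, proved by the averaging argument of [7].

**Lemma 4.** *If $A\subset B^c$ is measurable and $\mu(A)\ge m_*$, then*

$$\pi(A\times A^c)\ge cR\mu(A)^{1-1/d}.$$

*Proof.* Define

$$W(\rho)=\int_{|z|\le\rho}\mu\{x\in A:x+z\in A^c\}\,dz,$$

and take $\rho=\min\{1,(2\mu(A)/\mu(X))^{1/d}\}$. Then $\rho\ge R$.

For every $x\in A$ we have $\mu(S(x,\rho)\cap A^c)\ge\beta\rho^d\mu(X)$. This follows from (10) if $\rho<1$, and from $B\subset A^c$ if $\rho=1$. Hence $W(\rho)\ge c\rho^d\mu(A)$.

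Let $n=\lceil\rho/R\rceil\le2\rho/R$. If $x\in A$ and $x+z\in A^c$, the points $x+iz/n$, $0\le i\le n$, lie in $X$, and some consecutive pair passes from $A$ to $A^c$. Therefore

$$W(\rho)\le n^{d+1}W(\rho/n)\le n^{d+1}W(R).$$

Since $W(R)=\mu(S(0,R))\,\pi(A\times A^c)$, we obtain $\pi(A\times A^c)\ge cR\mu(A)/\rho$. The result follows from the choice of $\rho$. ∎

The main step is the following estimate.

**Lemma 5.** *Let $a$ and $w$ be as in Lemma 1, with $\Gamma\le1$. Let $h\ge0$ be bounded and measurable, with $h=0$ on $B$ and*

$$\int_Xp(x,y)a(x,y)[h(x)-h(y)]\,dy\le1\qquad(x\notin B).\tag{11}$$

*Then $\sup h\le CN^2e^{CN\Gamma}$.*

*Proof.* Put $K_0=a_0^{-2}$ and $\theta=1/(4K_0)$. We construct decreasing sets $A_j$ and non-decreasing levels $s_j$ such that $h\ge s_j$ on $A_j$ and $h\le s_j$ on $A_j^c$. Write

$$m_j=\mu(A_j),\qquad b_j=\pi(A_j\times A_j^c)\le m_j.$$

Start with $A_0=B^c$ and $s_0=0$. As long as $m_j>m_*$, choose $A_{j+1}\subset A_j$ and $s_{j+1}$ with $m_{j+1}=m_j-\theta b_j$. To do so, take for $s_{j+1}$ the appropriate quantile of $h$ on $A_j$, and split the corresponding level set if necessary.

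By Lemma 4 and concavity, $m_{j+1}^{1/d}\le m_j^{1/d}-cR$. The construction therefore stops at an index $L\le CN$ with $m_L\le m_*$.

We first show that

$$\sup h\le s_L+C.\tag{12}$$

Suppose that $\bar h=\sup h>s_L$. By (10), for every $x\in X$ the set $S(x,R)\cap A_L^c$ has measure at least $m_*$. Thus (11) gives, for $x\notin B$,

$$1\ge-(\bar h-h(x))+a_0(\bar h-s_L)\,m_*/\mu(S(0,R)).$$

Letting $h(x)$ approach $\bar h$ proves (12).

To bound $s_L$, define the non-negative quantities

$$\Phi_j=\int_{A_j\times A_j^c}[h(x)-h(y)]\,d\pi,\qquad I_j=\int_{A_j\times A_j}[h(x)-h(y)]_+\,d\pi,$$

and put $Y_j=m_j+\Gamma I_j$. We need three inequalities.

First, multiply (11) by $w(x)$ and integrate over $A_j$. The pairs with $y\in A_j^c$ contribute at least $a_0^2\Phi_j$. By the symmetry of $\pi$ and by (4), the remaining pairs contribute

$$\int_{A_j\times A_j}[w(x)a(x,y)-w(y)a(y,x)]\,[h(x)-h(y)]_+\,d\pi\ge-\Gamma I_j.$$

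Hence, for $j\le L$,

$$\Phi_j\le K_0Y_j.\tag{13}$$

Second, let $j<L$. The pairs in $A_j\times A_j^c$ with $x\notin A_{j+1}$ have total mass at most $\theta b_j\le b_j/2$. All the others satisfy $h(x)-h(y)\ge s_{j+1}-s_j$. Hence

$$(s_{j+1}-s_j)b_j\le2\Phi_j.\tag{14}$$

Third, a pair contributing to $I_j-I_{j+1}$ must have $y\in A_j\setminus A_{j+1}$. Those with $x\in A_{j+1}$ contribute at most $\Phi_{j+1}$. Those with $x\in A_j\setminus A_{j+1}$ contribute at most $(s_{j+1}-s_j)\theta b_j$. By (14),

$$I_j\le I_{j+1}+\Phi_{j+1}+2\theta\Phi_j.\tag{15}$$

Combining (13) and (15), and using $2\theta K_0=1/2$, we get

$$(1-\Gamma/2)Y_j\le(1+K_0\Gamma)Y_{j+1}+m_j-m_{j+1}.$$

Since $\Gamma\le1$, this implies

$$Y_j\le e^{(K_0+1)\Gamma}(Y_{j+1}+m_j-m_{j+1}).$$

By (12), $I_L\le Cm_L$, and so $Y_L\le Cm_L$. Backward iteration over at most $CN$ indices gives $Y_j\le Ce^{CN\Gamma}m_j$. Now (13), (14) and Lemma 4 yield

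$$s_{j+1}-s_j\le Ce^{CN\Gamma}m_j/b_j\le CNe^{CN\Gamma}\qquad(j<L).$$

Summing over $j$ and using (12) completes the proof. ∎

We can now prove Lemma 1. Let $\mathcal A$ be the set of measurable functions $a':X\times X\to[a_0,1]$ with $|a'-a|\le\eta$. Each defines a Markov kernel

$$P_{a'}h(x)=h(x)+\int_Xp(x,y)a'(x,y)[h(y)-h(x)]\,dy.$$

Set $h_0=0$ and

$$h_{n+1}=1_{B^c}\Big(1+\max_{a'\in\mathcal A}P_{a'}h_n\Big).$$

The maximum is attained for all $x$ at once by the function $a^{(n)}\in\mathcal A$ which takes the largest permitted value where $h_n(y)>h_n(x)$, and the smallest elsewhere. The recursion is monotone, so $h_n\le h_{n+1}$.

By induction on $n$, conditioning on one step, the conditional expectation of $\min\{n,\tau'-k\}$ given the past at time $k$ is at most $h_n(x_k)$ on $\{\tau'\ge k\}$. In particular, $E\min\{n,\tau'\}\le\sup h_n$.

The inequality $h_n\le h_{n+1}$ says that $h_n$ satisfies (11) with $a^{(n)}$ in place of $a$. Moreover $a^{(n)}$ satisfies (4) with $\min\{1,\Gamma+2\eta\}$ in place of $\Gamma$. Lemma 5 gives

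$$\sup h_n\le CN^2e^{CN(\Gamma+\eta)},$$

uniformly in $n$. Letting $n\to\infty$ proves Lemma 1. ∎
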